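\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\Rc}{\mathcal{R}^{\mathrm{c}}}
\newcommand{\Rce}{\mathcal{R}^{\mathrm{ce}}}
\title{The Price of Ternary Signals for Detectors\\ Based on Correlation and Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a Neyman--Pearson problem in which the $n$ observations are $N_t$ under the null hypothesis and $s_t+Z_t+N_t$ under the alternative. The two noise processes are independent, i.i.d.\ and symmetric, the signal has limited average power, and the detector thresholds a linear combination of correlation and energy. Marciano and Merhav concluded that a balanced ternary signal always gives the best trade-off between the two Chernoff error exponents. We show that this is false and quantify the gain from a fourth level, which always suffices. For correlators, ternary signals retain $4/5$ of both exponents and lose at most a factor of $4/3$ in power. Both constants are best possible, even for Gaussian $N_t$ and even if the ternary signal is given an unrestricted detector. With an energy term, the worst-case power loss is still $4/3$ when $N_t+Z_t$ is log-concave, but it is unbounded when $N_t$ is Gaussian and $Z_t$ is general. For uniform $N_t$ and every $M\ge1$, we construct a law of $Z_t$ under which an energy detector detects a four-level signal without error, whereas every ternary signal with $M$ times the power budget has an error probability of at least $e^{-(12M+100)n}$ under every correlation-and-energy detector. We also identify a class of noises for which ternary signals are indeed optimal for correlators.
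\end{abstract}

\noindent{\bf Index terms:} hypothesis testing, correlation detector, energy detector, signal design, error exponent.

\section{Introduction}

Receivers in small radar, sonar and optical sensors often cannot afford the likelihood ratio test (LRT), and rely on a correlator, an energy meter, or both. In such systems the designer usually controls the transmitted waveform too. A ternary waveform, with values in $\{-A,0,A\}$, is especially attractive, since the transmitter is either silent or operates at a single amplitude. This paper asks how much detection performance that restriction can cost.

Merhav studied correlators with optimal error exponents for optical receivers in \cite{M21}. In \cite{M22}, he considered the model
\begin{align}
\mathcal{H}_0&:\quad Y_t=N_t, & t&=1,\dots,n,\\
\mathcal{H}_1&:\quad Y_t=s_t+Z_t+N_t, & t&=1,\dots,n,
\end{align}
where $\{s_t\}$ is the signal, $\{N_t\}$ is receiver noise and $\{Z_t\}$ is signal-induced noise. For Gaussian $N_t$, he found that the jointly optimal signal and correlator typically have two to four levels. Time sharing between two power levels is also familiar from one-shot signaling and jamming problems, see \cite{Az,DGA,LKG}.

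Marciano and Merhav \cite{MM} allowed non-Gaussian $N_t$ and treated the statistic
\begin{equation}\label{stat}
\mathcal{T}=\sum_{t=1}^n\left(w_tY_t+\gamma Y_t^2\right).
\end{equation}
Their main structural conclusion, both for $\gamma=0$ and for optimized $\gamma$, is that a balanced ternary signal attains the best trade-off between the false-alarm (FA) and missed-detection (MD) exponents. The argument in \cite[Sections 3.2 and 4.2]{MM} shows that a certain linear program has an optimal solution with at most three atoms, and that it has a symmetric optimal solution. These need not be the same solution, because symmetrizing three atoms may produce six. We show that the conclusion itself fails. A standard argument replaces it by optimality of \emph{quaternary} signals, with values in $\{\pm s_1,\pm s_2\}$. Our contribution concerns the size of the gap between three levels and four.

\begin{enumerate}
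\item For correlators and any symmetric noises, ternary signals retain $4/5$ of both exponents at equal power, and retain both in full with $4/3$ times the power (about $1.25$ dB). We find the exact worst-case factor at every power ratio. The extremal examples involve only Gaussian noise and Laplace noise with Gaussian tails, and they remain extremal if the ternary signal is detected by the LRT.
\item The conclusion of \cite{MM} for correlators is valid under a convexity condition on the cumulant generating functions. The condition covers independent sums of Gaussian, Laplace, uniform and binary noises, and hence the noises in the examples of \cite{MM}.
\item With an energy term, the worst-case power loss remains $4/3$ if $N_t+Z_t$ has a log-concave density. If $N_t$ is Gaussian and $Z_t$ is general, it is unbounded. In that case, an achievable pair of exponents $(E_0,E_1)$ with $E_0>1$ still yields the ternary pair $\frac12(E_0-1-\ln E_0,\,E_1)$, and the factor $1/2$ on the MD exponent is best possible.
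\item If $N_t$ is uniform, no guarantee of either kind holds for \eqref{stat}. For a suitable $Z_t$, a quaternary signal has zero error, while ternary signals with any prescribed multiple of its power cannot make both exponents exceed an explicit constant.
\end{enumerate}

Section \ref{s2} defines the problem and reduces it to quaternary signals. Section \ref{s3} treats correlators, and Section \ref{s4} adds the energy term. Section \ref{s5} concludes. A converse bound used in two of the constructions is proved in the Appendix.

\section{Problem Formulation and Preliminaries}\label{s2}

The processes $\{N_t\}$ and $\{Z_t\}$ are independent and consist of i.i.d.\ copies of symmetric random variables (RVs) $N$ and $Z$. Put $V=N+Z$. For an RV $J$, write $C_J(v)=\ln\E e^{vJ}$. We assume that $C_N$ and $C_Z$ are finite near the origin, and allow the value $+\infty$ elsewhere. The detector decides $\mathcal{H}_1$ if $\mathcal{T}\ge\Theta=n\theta$, and its error probabilities are $P_\FA$ and $P_\MD$. The power of a signal is $\frac1n\sum_t s_t^2$.

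As in \cite{MM}, a \emph{design} consists of $\gamma\ge0$, a threshold $\theta$, and a pair of bounded RVs $(W,S)$ describing the limiting empirical distribution of $\{(w_t,s_t)\}$. Let
\begin{equation}
\Lambda_0(w,\gamma)=\ln\E e^{wN+\gamma N^2},\qquad
\Lambda_1(w,\gamma,s)=\ln\E e^{-w(s+V)-\gamma(s+V)^2}.
\end{equation}
By Jensen's inequality, both functions are bounded below on bounded sets. The exponents of a design are the Chernoff exponents optimized in \cite{MM}:
\begin{align}
E_\FA&=\sup_{\alpha\ge0}\left\{\alpha\theta-\E\Lambda_0(\alpha W,\alpha\gamma)\right\},\label{efa}\\
E_\MD&=\sup_{\lambda\ge0}\left\{-\lambda\theta-\E\Lambda_1(\lambda W,\lambda\gamma,S)\right\}.\label{emd}
\end{align}
A design \emph{achieves} $(E_0,E_1)\in(0,\infty)^2$ if $E_\FA>E_0$ and $E_\MD>E_1$. Let $\Rce(P)$ be the set of pairs achieved with $\E S^2\le P$, and let $\Rc(P)$ be the corresponding set for correlators, that is, for $\gamma=0$. The subscript 3, as in $\Rc_3(P)$, restricts $S$ to $\{-A,0,A\}$ for some freely chosen $A$. It does not restrict $W$.

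The ternary designs that we construct have the form proposed in \cite{MM}: the pair $(W,S)$ equals $\pm(w,A)$ with probability $\delta/2$ each, and $(0,0)$ otherwise. We denote this law by $\mathcal{D}(\delta,w,A)$. Its power is $\delta A^2$.

We first eliminate the threshold, as is done in the numerical examples of \cite{MM}. For $a,b>0$ and $\gamma\ge0$, define
\begin{equation}\label{Ldef}
L(w,s)=-a\Lambda_0\!\left(\frac wa,\frac\gamma a\right)-b\Lambda_1\!\left(\frac wb,\frac\gamma b,s\right),
\qquad F(s)=\sup_w L(w,s).
\end{equation}
By symmetry, $L(-w,-s)=L(w,s)$, so $F$ is even. Since $L(\cdot,0)$ is even and concave, $F(0)=L(0,0)$.

\begin{lemma}\label{thr}
Given $(W,S)$ and $\gamma$, the pair $(E_0,E_1)$ is achieved for some $\theta$ if and only if, for some $a,b>0$,
\begin{equation}\label{crit}
aE_0+bE_1<\E L(W,S).
\end{equation}
\end{lemma}
\begin{proof}
Since $E_0,E_1>0$, only positive $\alpha$ and $\lambda$ matter in \eqref{efa} and \eqref{emd}. With $a=1/\alpha$ and $b=1/\lambda$, the two requirements read
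\[
aE_0+a\,\E\Lambda_0(W/a,\gamma/a)<\theta<-bE_1-b\,\E\Lambda_1(W/b,\gamma/b,S).
\]
Such a $\theta$ exists exactly when \eqref{crit} holds.
\end{proof}

The next lemma is the usual two-point time-sharing argument. It is the correct outcome of the linear programming approach of \cite{MM}.

\begin{lemma}\label{two}
Suppose that a design with $\E S^2\le P$ achieves $(E_0,E_1)$. Then, with the same $\gamma$, there are $a,b>0$, $p\in[0,1]$, values $s_1,s_2$ of $|S|$, and weights $w_1,w_2$, such that both $L(w_i,s_i)$ are finite and
\begin{equation}\label{twopt}
(1-p)s_1^2+ps_2^2\le P,\qquad aE_0+bE_1<(1-p)L(w_1,s_1)+pL(w_2,s_2).
\end{equation}
In particular, symmetric quaternary designs achieve all of $\Rc(P)$ and all of $\Rce(P)$.
\end{lemma}
\begin{proof}
Take $a,b$ from Lemma \ref{thr}. The random vector $(S^2,L(W,S))$ is integrable, so its mean lies in the convex hull of its finite values. Write the mean as a finite combination $\sum_ip_i(s_i^2,L(w_i,s_i))$, where by symmetry $s_i\ge0$. Now maximize $\sum_ip_iL(w_i,s_i)$ over $p_i\ge0$, subject to $\sum_ip_i=1$ and $\sum_ip_is_i^2=\E S^2$. There are two equality constraints, so an optimal vertex has at most two positive entries. This gives \eqref{twopt}. Finally, split each atom equally between $\pm(w_i,s_i)$ and apply Lemma \ref{thr}.
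\end{proof}

Lemma \ref{two} also gives the regions an operational meaning. Order the levels so that $s_1\le s_2$, and use $\pm(w_2,s_2)$ in $\lfloor pn\rfloor$ positions and $\pm(w_1,s_1)$ in the rest. The power is at most $P$, and with the threshold from Lemma \ref{thr}, the Chernoff bound gives $P_\FA\le e^{-nE_0}$ and $P_\MD\le e^{-nE_1}$ for large $n$. If the original design was ternary, so are these signals. All our impossibility results for ternary signals are proved for actual error probabilities. They therefore apply to the regions too, and do not rely on tightness of the Chernoff bound.

\section{Detectors Based on Correlation}\label{s3}

Throughout this section $\gamma=0$, so that
\begin{equation}\label{Lc}
L(w,s)=ws-aC_N(w/a)-bC_V(w/b).
\end{equation}
The loss of ternary signals is governed by the functions
\begin{equation}
\psi(x)=\max\{|x|,x^2\},\qquad
\Gamma(r)=\begin{cases}\sqrt r,&0<r\le1/4,\\ r+1/4,&r>1/4.\end{cases}
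\end{equation}

\subsection{A Guarantee for Ternary Signals}

\begin{theorem}\label{T1}
Under the assumptions of Section \ref{s2}, for all $P,Q>0$,
\begin{equation}\label{incl}
\Rc(P)\subseteq\Gamma(P/Q)\cdot\Rc_3(Q).
\end{equation}
In particular, $\frac45\Rc(P)\subseteq\Rc_3(P)$ and $\Rc(P)\subseteq\Rc_3(\frac43P)$. If $N$ is Gaussian, then moreover $(E_0,E_1)\in\Rc(P)$ implies $(E_0,\frac45E_1)\in\Rc_3(P)$.
\end{theorem}

The proof rests on the following inequality, which we use again in Section \ref{s4}.

\begin{lemma}\label{cvx}
Let $H:\mathbb{R}\to(-\infty,\infty]$ be even and convex, with $H(0)$ finite, and put
\[
\Omega_Q(H)=\sup_{A\ge\sqrt Q}\frac{Q}{A^2}\,[H(A)-H(0)].
\]
If $\E S^2\le P$, then $\E H(S)\le H(0)+\Gamma(P/Q)\,\Omega_Q(H)$.
\end{lemma}
\begin{proof}
The number $\Omega=\Omega_Q(H)$ is non-negative, and we may assume it is finite. For $|s|\ge\sqrt Q$, its definition gives $H(s)-H(0)\le\Omega s^2/Q$. For $|s|\le\sqrt Q$, convexity gives
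\[
H(s)-H(0)\le\frac{|s|}{\sqrt Q}\left[H(\sqrt Q)-H(0)\right]\le\Omega\frac{|s|}{\sqrt Q}.
\]
Thus $H(s)-H(0)\le\Omega\,\psi(s/\sqrt Q)$ for all $s$. If $0<u\le1/2$, then both $|x|$ and $x^2$ are at most $u/2+x^2/(2u)$. Hence, with $r=P/Q$,
\[
\E\psi(S/\sqrt Q)\le\frac u2+\frac r{2u}.
\]
For $u=\min\{\sqrt r,1/2\}$, the right-hand side equals $\Gamma(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Under $\mathcal{D}(Q/A^2,w,A)$, we have $\E L=(1-Q/A^2)F(0)+(Q/A^2)L(w,A)$. Optimizing over $w$ and $A\ge\sqrt Q$ and using Lemma \ref{thr}, we see that whenever $F(0)$ is finite, a ternary design of power $Q$ achieves every pair $(E_0',E_1')$ satisfying
\begin{equation}\label{tern}
aE_0'+bE_1'<F(0)+\Omega_Q(F).
\end{equation}
This observation is valid for every $\gamma\ge0$.

For $\gamma=0$, \eqref{Lc} shows that $F$ is a supremum of affine functions and that $F(0)=0$. If $(E_0,E_1)\in\Rc(P)$, Lemmas \ref{thr} and \ref{cvx} give
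\[
aE_0+bE_1<\E F(S)\le\Gamma(P/Q)\,\Omega_Q(F).
\]
So $(E_0,E_1)/\Gamma(P/Q)$ satisfies \eqref{tern}, which proves \eqref{incl}. The two special cases are $\Gamma(1)=5/4$ and $\Gamma(3/4)=1$.

Now let $N\sim\mathcal{N}(0,\sigma^2)$, and put $\kappa=\sigma\sqrt{2E_0}$ and $\|W\|=(\E W^2)^{1/2}$. A design achieving $(E_0,E_1)$ has $\|W\|>0$ by \eqref{crit}, and $E_\FA>E_0$ is then equivalent to $\theta>\kappa\|W\|$. Rescale $(W,\theta)$ so that $\lambda=1$ witnesses $E_\MD>E_1$. The Cauchy--Schwarz inequality gives
\[
E_1<(\sqrt P-\kappa)\|W\|-\E C_V(W).
\]
In particular, $\sqrt P>\kappa$. Let $P'=(\sqrt P-\kappa)^2$, $S'=\sqrt{P'}\,W/\|W\|$ and $I(s)=\sup_w\{ws-C_V(w)\}$. The right-hand side above equals $\E[WS'-C_V(W)]$, which is at most $\E I(S')\le\frac54\Omega_{P'}(I)$ by Lemma \ref{cvx}. Therefore, for some $\delta\in(0,1]$ and $w>0$,
\[
\tfrac45E_1<\delta\left[w\sqrt{P'/\delta}-C_V(w)\right]=w\sqrt{\delta P}-\kappa w\sqrt\delta-\delta C_V(w).
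\]
Consequently, $\mathcal{D}(\delta,w,\sqrt{P/\delta})$, with $\theta$ slightly larger than $\kappa w\sqrt\delta$, achieves $(E_0,\frac45E_1)$.
\end{proof}

\subsection{Tightness of the Guarantee}

Lemma \ref{cvx} suggests looking for noise whose rate function has the shape of $\psi$. We define a slightly larger family, for later use. For $0<\beta\le1$ and $K>1$, let $\psi_\beta(x)=\max\{|x|^\beta,x^2\}$, and let $U_{\beta,K}$ have the density
\begin{equation}\label{fam}
f_U(u)=\frac1c\exp\{-K\psi_\beta(u/K)\}.
\end{equation}
We have $K\psi_\beta(u/K)\ge|u|$ everywhere, and $K\psi_\beta(u/K)\le1$ for $|u|\le K^{1-1/\beta}$. Hence the normalizing constant satisfies
\begin{equation}\label{norm}
\frac2e\,K^{1-1/\beta}\le c\le2.
\end{equation}
These densities are symmetric and have Gaussian tails, so they meet the assumptions of \cite{MM}. For $\beta=1$, the density is proportional to $\exp(-\max\{|u|,u^2/K\})$. It is log-concave and has the Laplace shape on $[-K,K]$.

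\begin{theorem}\label{T2}
Fix $r>0$, $E_*>0$ and $0<\epsilon<\Gamma(r)$. The following hold for all sufficiently large $K$.
\begin{enumerate}
\item[(a)] Let $N\sim\mathcal{N}(0,1)$ and $Z\sim U_{1,K}$. Then $(E_*,(\Gamma(r)-\epsilon)K)\in\Rc(rK^2)$. On the other hand, for ternary signals of power at most $K^2$ and arbitrary detectors with $P_\FA\to0$,
\[
\limsup_{n\to\infty}-\tfrac1n\ln P_\MD\le(1+\epsilon)K.
\]
\item[(b)] Let $N\sim U_{1,K}$ and $Z\sim\mathcal{N}(0,1)$. Then $((\Gamma(r)-\epsilon)K,E_*)\in\Rc(rK^2)$. On the other hand, for ternary signals of power at most $K^2$ and arbitrary detectors with $P_\MD\to0$,
\[
\limsup_{n\to\infty}-\tfrac1n\ln P_\FA\le(1+\epsilon)K.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The bounds for ternary signals are Lemma \ref{conv} in the Appendix. It remains to construct the designs.

Define a symmetric RV $X$, not depending on $K$, as follows. If $r\le1/4$, let $|X|=\sqrt r$. Otherwise, take a large $m>1$, and let $|X|=m$ with probability $p=(r-1/4)/m^2$ and $|X|=1/2$ with probability $1-p$. In the latter case $\E\psi(X)=r+1/4-p/2$. So in both cases we can arrange that
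\[
\E X^2\le r,\qquad \E\psi(X)>\Gamma(r)-\epsilon/2.
\]
Set $S=KX$ and $W=\psi'(X)$, and write $U=U_{1,K}$.

Let $x$ be a value of $X$ and $w=\psi'(x)$. Convexity of $\psi$ gives $wu-K\psi(u/K)\le K[wx-\psi(x)]$ for all $u$. Hence, for $0<t<1$,
\[
twu-K\psi(u/K)\le tK[wx-\psi(x)]-(1-t)|u|.
\]
Exponentiate, integrate over $u$, and use $c\ge2/e$. This yields $C_U(tw)\le tK[wx-\psi(x)]+\ln\frac e{1-t}$. With $t=1-1/K$, averaging over $X$ gives
\begin{equation}\label{key}
t\,\E[WS]-\E C_U(tW)\ge(K-1)\E\psi(X)-\ln(eK).
\end{equation}

For (a), choose a constant $\theta>\sqrt{2E_*\E W^2}$, so that $E_\FA>E_*$. Taking $\lambda=t$ in \eqref{emd}, we get
\[
E_\MD\ge(K-1)\E\psi(X)-\ln(eK)-\theta-\tfrac12\E W^2,
\]
which exceeds $(\Gamma(r)-\epsilon)K$ for large $K$.

For (b), let $\theta=\E[WS]-\Delta$ with $\Delta>0$. Since $f_U(u)\le\frac e2e^{-|u|}$, we have $C_V(v)\le\ln(2e)+1/8$ for $|v|\le1/2$. Taking $\lambda=1/(2\max|W|)$ gives $E_\MD\ge\lambda\Delta-\ln(2e)-1/8$. This exceeds $E_*$ for a suitable $\Delta$ that does not depend on $K$. Taking $\alpha=t$ in \eqref{efa} and using \eqref{key}, we get $E_\FA\ge(K-1)\E\psi(X)-\ln(eK)-\Delta$, which exceeds $(\Gamma(r)-\epsilon)K$ for large $K$.
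\end{proof}

We record two consequences.
\begin{enumerate}
\item The factor $\Gamma(P/Q)$ in \eqref{incl} cannot be reduced for any power ratio. This holds for each exponent separately, even if the other one is only required to stay positive. The choice $r=1$ shows that $4/5$ is sharp, and $r$ slightly above $3/4$ shows that $4/3$ is sharp.
\item For non-Gaussian $N$, the loss at a \emph{prescribed} FA exponent can be total. Take (b) with $r=1$ and $\epsilon=0.05$, and prescribe the FA exponent $1.1K$. A quaternary signal with a correlator has an MD exponent above $E_*$, which was arbitrary. With a ternary signal of the same power, not even the LRT makes $P_\MD$ tend to zero.
\end{enumerate}

\subsection{Noises for Which Ternary Signals Are Optimal}

Convexity properties of $C_Z(\sqrt x)$ were used in \cite{M22} to identify optimal signals for Gaussian $N$. The following related condition is preserved under scaling and under independent sums.

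\begin{theorem}\label{T3}
If $C_N(\sqrt x)/x$ and $C_Z(\sqrt x)/x$ are convex extended-valued functions of $x>0$, then $\Rc_3(P)=\Rc(P)$ for every $P>0$.
\end{theorem}
\begin{proof}
Consider a correlator design of power at most $P$ that achieves some pair. Then $\E W^2>0$. Put
\[
w=\sqrt{\frac{\E W^4}{\E W^2}},\qquad \delta=\frac{(\E W^2)^2}{\E W^4}\le1,\qquad A=\sqrt{P/\delta}.
\]
For $J\in\{N,V\}$, the function $h_J(x)=C_J(\sqrt x)/x$ is convex. Apply Jensen's inequality to the law of $W$ reweighted by $W^2/\E W^2$. For every $t>0$,
\[
\E C_J(tW)=t^2\,\E\!\left[W^2h_J(t^2W^2);\,W\ne0\right]\ge t^2\,\E[W^2]\,h_J(t^2w^2)=\delta C_J(tw).
\]
Also, $\delta wA=\sqrt{P\,\E W^2}\ge\E[WS]$. Replacing the law of $(W,S)$ by $\mathcal{D}(\delta,w,A)$, with the same $\theta$, therefore decreases neither \eqref{efa} nor \eqref{emd}.
\end{proof}

\noindent\textbf{Example 1.} For Gaussian noise, $C(\sqrt x)/x$ is constant. For Laplace noise with parameter $q$, it equals $\sum_{k\ge1}x^{k-1}/(kq^{2k})$, which is convex. For symmetric binary and uniform noise, the product expansions of $\cosh v$ and $(\sinh v)/v$ give $C(\sqrt x)=\sum_k\ln(1+x/c_k)$ with $c_k>0$. Each function
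\[
\frac{\ln(1+x/c_k)}{x}=\int_0^1\frac{dt}{c_k+tx}
\]
is convex. Thus Theorem \ref{T3} applies whenever $N$ and $Z$ are finite independent sums of these four types. In particular, the restriction to ternary signals in \cite[Example 2]{MM} loses nothing.

\section{Detectors Based on Linear Combinations of Correlation and Energy}\label{s4}

When $\gamma>0$, two ingredients of the proof of Theorem \ref{T1} may fail. The function $F$ need not be convex. Also, $F(0)$ may be negative, because the detector collects noise energy while the transmitter is silent.

\subsection{Log-Concave Noise and Gaussian Receiver Noise}

\begin{theorem}\label{T4}
Let the assumptions of Section \ref{s2} be satisfied.
\begin{enumerate}
\item[(a)] If $V$ has a log-concave density, then $\Rce(P)\subseteq\Rce_3(\frac43P)$. The constant $4/3$ cannot be reduced within this class of noises.
\item[(b)] If $N$ is Gaussian, $(E_0,E_1)\in\Rce(P)$ and $E_0>1$, then
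\[
\left(\frac{E_0-1-\ln E_0}{2},\ \frac{E_1}{2}\right)\in\Rce_3(P).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, start from $(E_0,E_1)\in\Rce(P)$ and the quantities in Lemma \ref{two}. Since $\Lambda_0$ is even and convex in its first argument,
\begin{equation}\label{fin}
\Lambda_0(0,\gamma/a)\le\Lambda_0(w_1/a,\gamma/a)<\infty.
\end{equation}
Moreover, $-\infty<\Lambda_1(0,\gamma/b,0)\le0$. Hence $F(0)$ is finite.

(a) The case $\gamma=0$ is covered by Theorem \ref{T1}. For $\gamma>0$, the function
\[
(s,v)\mapsto f_V(v)\exp\left\{-\frac{w(s+v)+\gamma(s+v)^2}{b}\right\}
\]
is log-concave, and its integral over $v$ is finite and positive. Pr\'ekopa's theorem \cite{Pr} states that integrating a log-concave function over some of its variables gives a log-concave function of the others. So $L(w,\cdot)$ is convex for every $w$ with $\Lambda_0(w/a,\gamma/a)<\infty$, and therefore $F$ is convex. Lemma \ref{cvx} with $Q=4P/3$ gives $aE_0+bE_1<F(0)+\Omega_Q(F)$, which is \eqref{tern}. Sharpness follows from Theorem \ref{T2}(a) with $r>3/4$, since there $V$ is a sum of two independent log-concave RVs.

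(b) One of the two terms on the right of \eqref{twopt} exceeds half of $aE_0+bE_1$. Hence there are $\delta\in(0,1]$, $w$ and $A$ with
\[
\delta A^2\le P,\qquad \delta L(w,A)>\tfrac12(aE_0+bE_1).
\]
Let $\sigma^2$ be the variance of $N$. By \eqref{fin}, $2\gamma\sigma^2<a$. Put $a'=a/(1-1/E_0)$, and let $L'$ be defined as $L$ with $a'$ in place of $a$. The quantity $a\Lambda_0(w/a,\gamma/a)$ is the logarithm of the power mean of order $1/a$ of $e^{wN+\gamma N^2}$, so it is non-increasing in $a$. Thus $L'(w,A)\ge L(w,A)$. For the silent samples,
\[
L'(0,0)\ge\frac{a'}2\ln\left(1-\frac{2\gamma\sigma^2}{a'}\right)\ge\frac{a'}2\ln\left(1-\frac a{a'}\right)=-\frac{a'}2\ln E_0.
\]
Under $\mathcal{D}(\delta,w,A)$, it follows that
\[
\E L'>\frac{aE_0+bE_1}2-\frac{a'}2\ln E_0=a'\,\frac{E_0-1-\ln E_0}2+b\,\frac{E_1}2.
\]
Lemma \ref{thr} completes the proof.
\end{proof}

The next theorem uses the densities \eqref{fam} with small $\beta$, which are unimodal but not log-concave.

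\begin{theorem}\label{T5}
Fix $r>0$, $E_*>0$ and $0<\epsilon<1$. There is $\beta\in(0,1)$ such that, for all sufficiently large $K$, the noises $N\sim\mathcal{N}(0,1)$ and $Z\sim U_{\beta,K}$ satisfy
\[
(E_*,(1+r-\epsilon)K)\in\Rce(rK^2),
\]
whereas ternary signals of power at most $K^2$, with arbitrary detectors such that $P_\FA\to0$, have $\limsup_n-\frac1n\ln P_\MD\le(1+\epsilon)K$.
\end{theorem}
\begin{proof}
The second assertion is Lemma \ref{conv}. For the first, take $0<u<\min\{1,\sqrt r\}$ and a large $m>1$. Let $X$ be symmetric, with $|X|=m$ with probability $p=(r-u^2)/m^2$ and $|X|=u$ otherwise. Then $\E X^2\le r$ and
\[
\E\psi_\beta(X)=(1-p)u^\beta+r-u^2.
\]
Choose $u$ small, $m$ large, and then $\beta$ small, so that this exceeds $1+r-\epsilon/2$.

Use $S=KX$ and the energy detector $W=0$, $\gamma=1$, $\theta=4E_*+2$. Taking $\alpha=1/4$ gives $E_\FA\ge\theta/4-\frac12\ln2>E_*$. Next, fix a value $x$ of $X$. Average over $N$ first, and then separate the events $|Kx+Z|>K^{3/4}$ and $|Kx+Z|\le K^{3/4}$. This gives
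\[
\E e^{-(Kx+V)^2/2}\le\E e^{-(Kx+Z)^2/4}
\le e^{-K^{3/2}/4}+\frac{2\sqrt\pi}{c}\exp\Big\{-K\min_{|y-x|\le K^{-1/4}}\psi_\beta(y)\Big\}.
\]
By \eqref{norm} and continuity of $\psi_\beta$, the right-hand side is at most $\exp\{-K\psi_\beta(x)+o(K)\}$. Taking $\lambda=1/2$ in \eqref{emd}, we obtain $E_\MD\ge K\,\E\psi_\beta(X)-o(K)$, as required.
\end{proof}

With $r=1$, Theorem \ref{T5} shows that the factor $1/2$ on the MD exponent in Theorem \ref{T4}(b) is sharp, however much of the FA exponent is given up. With $r=1/M$ and $\epsilon<1/(2M)$, it shows that $M$ times the power does not compensate for the missing level, for any prescribed $M\ge1$.

\subsection{Uniform Receiver Noise and a Zero-Error Separation}

We now take $N$ uniform, as in Examples 3 and 4 of \cite{MM}. The idea is to use the smaller amplitude to keep the received energy per sample almost as large as the maximal energy of the noise. A few large pulses then push the total above that maximum. A ternary signal can perform either task, but not both.

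\begin{theorem}\label{T6}
Let $M\ge1$, $m=40\sqrt M$ and $\xi=1/m^2$. Let $N$ be uniform on $[-1,1]$, and let $Z$ be a standard Gaussian RV conditioned to lie in
\[
\mathcal{Z}=\big\{z:\ |z|\notin(1,\,5-2\xi)\cup(m-3,\,m+3)\big\}.
\]
\begin{enumerate}
\item[(a)] For every $n>3m^2$, a quaternary signal of power at most $10$ and an energy detector give $P_\FA=P_\MD=0$. Moreover, $\Rce(10)=(0,\infty)^2$.
\item[(b)] For every $n$, every ternary signal of power at most $10M$, and all real $w_1,\dots,w_n,\gamma,\Theta$, the detector \eqref{stat} has
\[
\max\{P_\FA,P_\MD\}\ge e^{-(12M+100)n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We always have $|V|\notin(2,4-2\xi)\cup(m-2,m+2)$. Hence, under $\mathcal{H}_1$, $|s_t|=3-\xi$ forces $|Y_t|\ge1-\xi$, and $|s_t|=m$ forces $|Y_t|\ge2$. Use magnitude $m$ in $k=\lfloor\xi n\rfloor$ positions and magnitude $3-\xi$ in the others. The power is at most $9+\xi m^2=10$. Under $\mathcal{H}_1$,
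\[
\sum_tY_t^2\ge(n-k)(1-2\xi)+4k\ge n-2\xi n+3k\ge n+\xi n-3>n.
\]
Under $\mathcal{H}_0$, $\sum_tY_t^2<n$ almost surely. So the threshold $n$ makes no errors. For the limiting design, with $\theta=1+\xi/2$, we have $E_\FA\ge\alpha\xi/2$ for all $\alpha\ge0$. Likewise, $E_\MD\ge\lambda[(1-\xi)^3+4\xi-\theta]\ge\lambda\xi/2$ for all $\lambda\ge0$. Both exponents are therefore infinite.

(b) We construct events $\mathcal{B}_0,\mathcal{B}_1$ and a number $\tau$ such that $\mathcal{T}\ge\tau$ on $\mathcal{B}_0$, $\mathcal{T}\le\tau$ on $\mathcal{B}_1$, and
\begin{equation}\label{box}
\Pr\{\mathcal{B}_i\mid\mathcal{H}_i\}\ge e^{-(12M+100)n},\qquad i=0,1.
\end{equation}
This suffices: if $\Theta\le\tau$, then $\mathcal{B}_0$ causes a false alarm, and otherwise $\mathcal{B}_1$ causes a miss.

\emph{Step 1: the events.} Put $\eta=\xi/8=1/(12800M)$ and
\[
\mathcal{V}=\{v:\ \operatorname{dist}(v,\mathcal{Z})\le1-2\eta\}.
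\]
The complement of $\mathcal{V}$ consists of four disjoint open intervals. Two are centered at $\pm(3-\xi)$ and have half-length $1-6\eta$. The other two are centered at $\pm m$ and have half-length $2+2\eta$.

Let $\phi$ be the standard Gaussian density, and note that $f_Z\ge\phi$ on $\mathcal{Z}$. Every component of $\mathcal{Z}$ has length at least 2. So if $v\in\mathcal{V}$ and $|v'-v|\le\eta$, then $\mathcal{Z}\cap[v'-1,v'+1]$ contains an interval of length $\eta$, and
\[
f_V(v')=\tfrac12\Pr\{|Z-v'|\le1\}\ge\tfrac\eta2\,\phi(|v|+2).
\]
It follows that $\Pr\{|V-v|\le\eta\}\ge\eta^2\phi(|v|+2)$ for $v\in\mathcal{V}$.

Call $y_t$ \emph{admissible} if $|y_t|\le7$ and $y_t-s_t\in\mathcal{V}$. For admissible $y_1,\dots,y_n$, to be chosen below, define
\[
\mathcal{B}_1=\{|Y_t-y_t|\le\eta\ \text{for all }t\},\qquad
\mathcal{B}_0=\{1-\eta\le\operatorname{sgn}(w_t)Y_t\le1\ \text{for all }t\},
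\]
where $\operatorname{sgn}(0)=1$. Then $\Pr\{\mathcal{B}_0\mid\mathcal{H}_0\}=(\eta/2)^n\ge\eta^{2n}$. Since $\phi(|s|+9)\ge e^{-s^2-82}$,
\[
\Pr\{\mathcal{B}_1\mid\mathcal{H}_1\}\ge\prod_t\eta^2\phi(|s_t|+9)\ge\eta^{2n}e^{-(10M+82)n}.
\]
As $2\ln(1/\eta)<19+2\ln M\le17+2M$, both bounds in \eqref{box} follow.

\emph{Step 2: the available points.} The description of $\mathcal{V}$ gives three facts.
\begin{enumerate}
\item[(i)] If $s_t=0$, then $y_t=0$ is admissible.
\item[(ii)] If $|s_t|\le m-3$, there is an admissible $y_t$ with $|y_t|\le1-6\eta$, because $-s_t$ lies in neither of the two longer intervals.
\item[(iii)] For any $s_t$, there is an admissible $y_t$ with $2\le|y_t|\le7$ and $w_ty_t\le0$, because every closed interval of length 5 meets $\mathcal{V}$. With this choice, $w_tY_t\le0$ and $1\le Y_t^2\le64$ on $\mathcal{B}_1$.
\end{enumerate}

\emph{Step 3: comparison of the statistics.} If $\gamma<0$, use (iii) for every $t$ and put $\tau=\gamma n$. Then $\mathcal{T}\le\tau$ on $\mathcal{B}_1$ and $\mathcal{T}\ge\tau$ on $\mathcal{B}_0$.

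If $\gamma\ge0$, put $\tau=(1-\eta)\sum_t|w_t|+\gamma n(1-\eta)^2$, so that $\mathcal{T}\ge\tau$ on $\mathcal{B}_0$. Let $A$ be the amplitude of the signal. If $A\le m-3$, use (ii) for every $t$. On $\mathcal{B}_1$ we then have $|Y_t|\le1-\eta$ for all $t$, and so $\mathcal{T}\le\tau$.

If $A>m-3$, then $A>37\sqrt M$, and the power constraint allows at most $10n/37^2$ non-zero samples. Use (iii) for those samples and (i) for the rest. On $\mathcal{B}_1$,
\[
\sum_tw_tY_t\le\eta\sum_t|w_t|,\qquad
\sum_tY_t^2\le n\left(\eta^2+\frac{640}{1369}\right)\le n(1-\eta)^2.
\]
Again $\mathcal{T}\le\tau$, which completes the proof.
\end{proof}

We add two remarks.
\begin{enumerate}
\item In Theorem \ref{T6}, both noises have symmetric densities, and the joint cumulant generating functions of $(N,N^2)$ and $(V,V^2)$ are finite near the origin, as required in \cite{MM}. At any prescribed FA exponent above $12M+100$, the optimal MD exponent at power $10$ is infinite. The ternary MD exponent is at most $12M+100$, even at power $10M$.
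\item Unlike the bounds in Theorems \ref{T2} and \ref{T5}, part (b) is specific to the statistic \eqref{stat}. Suppose that the detector may discard the samples with $s_t=0$. These then contribute zero to \eqref{crit}, in place of $L(0,0)$. Keeping the larger term of \eqref{twopt} shows that a ternary signal of power at most $P$ achieves $(E_0/2,E_1/2)$ for every $(E_0,E_1)\in\Rce(P)$, for all noises of Section \ref{s2}. By Theorem \ref{T5}, this factor $1/2$ is sharp.
\end{enumerate}

\section{Conclusion and Future Aspects}\label{s5}

For symmetric i.i.d.\ noise under an average power constraint, four signal levels always attain the optimal Chernoff trade-off, and three levels may not. For correlators, the worst-case gain from the fourth level is exactly $5/4$ in the exponents and $4/3$ in power. With an energy term, the power factor $4/3$ survives for log-concave noise. Without log-concavity, the gain in power is unbounded already for Gaussian receiver noise, and for uniform receiver noise the fourth level can eliminate errors altogether.

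Three questions remain. Theorem \ref{T3} gives only a sufficient condition, and we do not have a characterization of the noises for which ternary signals are optimal. The reduction of the FA exponent in Theorem \ref{T4}(b) is not claimed to be the smallest possible. Finally, for log-concave noise and detectors with an energy term, we have determined the worst-case loss in power, but not the worst-case loss in the exponents at equal power.

\appendix
\section{Appendix}

The following bound uses the standard data processing argument behind the weak converse to Stein's lemma. The amplitude and the duty cycle of the ternary signal may depend on $n$.

\begin{lemma}\label{conv}
Fix $0<\beta\le1$ and $\epsilon>0$. For all sufficiently large $K$, the following hold for every $n$, every ternary signal of power at most $K^2$, and every detector.
\begin{enumerate}
\item[(a)] If $N\sim\mathcal{N}(0,1)$ and $Z\sim U_{\beta,K}$, then $(1-P_\FA)\ln(1/P_\MD)\le(1+\epsilon)Kn+\ln2$.
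\item[(b)] If $N\sim U_{1,K}$ and $Z\sim\mathcal{N}(0,1)$, then $(1-P_\MD)\ln(1/P_\FA)\le(1+\epsilon)Kn+\ln2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), let $d(s)$ be the relative entropy of the law of $N$ with respect to that of $s+V$. In (b), set $\beta=1$ and let $d(s)$ be the relative entropy in the opposite direction. By the data processing inequality, applied to the binary decision, the left-hand side of each claim is at most $\sum_td(s_t)+\ln2$.

In (a), let $N'$ be an independent copy of $N$. Jensen's inequality and \eqref{norm} give
\[
\ln f_V(v)=\ln\E f_U(v-N')\ge-K\,\E\psi_\beta\big((v-N')/K\big)-\ln2.
\]
Since $f_N\le1$ and $d(s)=\E[\ln f_N(N)-\ln f_V(N-s)]$, we obtain
\begin{equation}\label{dbound}
d(s)\le K\,\E\psi_\beta\big((s+R)/K\big)+\ln2
\end{equation}
with $R=N'-N$. In (b), $f_V\le1$ and $d(s)=\E[\ln f_V(V)-\ln f_U(s+V)]$, so \eqref{dbound} holds with $R=V$.

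In both cases $\E R^2$ is bounded uniformly in $K$; in (b), this follows from $f_U(u)\le\frac e2e^{-|u|}$. Therefore $\mu_K=\E\psi_\beta(R/K)$ tends to zero as $K\to\infty$. For any $\zeta>0$, the inequalities $|x+y|^\beta\le|x|^\beta+|y|^\beta$ and $(x+y)^2\le(1+\zeta)x^2+(1+1/\zeta)y^2$ imply
\[
\psi_\beta(x+y)\le(1+\zeta)\psi_\beta(x)+(1+1/\zeta)\psi_\beta(y).
\]
For a ternary signal with amplitude $A$ and a fraction $\delta$ of non-zero samples,
\[
\frac1n\sum_t\psi_\beta(s_t/K)=\delta\,\psi_\beta(A/K)\le\max\{\delta,\ \delta A^2/K^2\}\le1.
\]
Combining these estimates with \eqref{dbound} gives
\[
\frac1n\sum_td(s_t)\le K\left[1+\zeta+(1+1/\zeta)\mu_K\right]+\ln2.
\]
With $\zeta=\epsilon/2$, the right-hand side is at most $(1+\epsilon)K$ for all large $K$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{M21}
N.~Merhav, ``Optimal correlators for detection and estimation in optical receivers,''
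\emph{IEEE Trans.\ Inform.\ Theory}, vol.~67, no.~8, pp.~5200--5210, August 2021.

\bibitem{M22}
N.~Merhav, ``Optimal correlators and waveforms for mismatched detection,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~68, pp.~8342--8354, December 2022. arXiv:2202.02760.

\bibitem{Az}
M.~Azizoglu, ``Convexity properties in binary detection problems,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~42, no.~4, pp.~1316--1321, 1996.

\bibitem{DGA}
B.~Dulek, S.~Gezici, and O.~Arikan, ``Convexity properties of detection probability under additive Gaussian noise: optimal signaling and jamming strategies,''
\emph{IEEE Trans.\ Signal Processing}, vol.~61, 2013.

\bibitem{LKG}
S.~Loyka, V.~Kostina, and F.~Gagnon, ``Error rates of the maximum-likelihood detector for arbitrary constellations: convex/concave behavior and applications,'' arXiv:0911.3921, 2009.

\bibitem{MM}
Y.~Marciano and N.~Merhav, ``Optimal signals and detectors based on correlation and energy,'' arXiv:2405.02931, May 2024. All references to this work are to that version.

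\bibitem{Pr}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,''
\emph{Acta Sci.\ Math.\ (Szeged)}, vol.~34, pp.~335--343, 1973.

\end{thebibliography}
\end{document}
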